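\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Conditional variable screening under unrestricted time interactions:\\
the number of visits needed with Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sure screening theorems for longitudinal data usually assume that every active covariate has a marginal signal. We ask when such a signal must exist, if the covariates may interact in any order and the regression function may change arbitrarily between visits. We consider bounded responses that are independent given the covariates and random effects, and $p$ Gaussian covariates with known covariance and positive exchangeable correlation over $m$ visits. Let $\tau$ be a lower bound on the mean squared subject-specific slope of each active covariate. We propose an iterated conditional screening procedure that tests one covariate at a time and uses each subject's predicted responses as the time profile. Without random effects, it recovers the active set exactly once $m\tau\ge C\log m\log\log m$. A fixed number of regular random effects raises this requirement to at most $C\log^2m$. The procedure needs $O(\tau^{-2}\log p)$ subjects plus a number that does not depend on $p$. That number is exponential in $m$ and the sparsity in general, and polynomial for logistic mixed models with interactions of bounded degree. The order $\log m\log\log m$ is sharp: with a smaller constant, there are models in which screening any fixed number of covariates at a time requires $m^{c\log m}\log p$ subjects.
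\end{abstract}

\textbf{Keywords:} Generalized linear mixed models, interactions, longitudinal analysis, mutual information, sure screening property, variable screening

\section{Introduction}

Longitudinal omics studies record a very large number of covariates on each subject, and few of them are expected to affect the response. A search over subsets is then out of reach, and the analysis commonly starts by examining one covariate at a time. This is the sure independence screening of Fan and Lv \cite{fanlv}, which Barut et al.\ \cite{barut} extended to allow for a set of conditioning variables. The guarantees for these methods rest on the assumption that each active covariate has a signal in its own marginal model. In linear models, iteration removes this assumption under eigenvalue conditions \cite{wang}. When the covariates interact, it may happen that none of them has a marginal signal, so that the iteration never starts. Interaction screening therefore relies on heredity \cite{hao} or on second-moment signals \cite{jiang,kong17}. Some restriction is unavoidable for independent observations, since a pure interaction of order $d$ costs $p^{\Omega(d)}$ in the statistical query model \cite{blum}.

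For repeated measurements there are screening procedures based on estimating equations \cite{xu}, on varying coefficients \cite{cheng} and on mixed models. Bratsberg, Ghosh and Thoresen \cite{bgt} rank the covariates by the likelihood of a marginal linear mixed model in which time is coded by dummy variables, so that a covariate has a separate effect at every visit. They prove sure screening under a marginal signal condition, and they point to iteration and to generalized linear mixed models as further directions. Ghosh and Thoresen \cite{gt} have since given a robust procedure for linear mixed models, whose guarantee also requires marginal signals. One finding in \cite{bgt} is the starting point of this paper. In their simulations, a marginal model with a superfluous random slope did better than the correctly specified one, and they attribute this to the random slope absorbing the omitted active variables. Omitted covariates thus leave a trace in the dependence between a subject's responses, and one may ask whether this trace can be used to find them.

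A positive answer is known when the regression function is the same at all times. Bshouty et al.\ \cite{bshouty} showed that Boolean functions of few variables can be learned efficiently from a random walk, and Cornacchia et al.\ \cite{cornacchia} obtained this for gradient methods. Kong et al.\ \cite{kong20} used products of slope estimates from small batches that share a regression vector. These arguments evaluate one function twice, which turns a cross-product into a square. With dummy-coded time interactions no function needs to occur twice, and all pairwise cross-products may vanish.

In the present work we allow the regression functions at the $m$ visits to be arbitrary and unrelated. The responses are bounded, and the covariates are Gaussian with a known covariance that is exchangeable over visits. We show that the active covariates cannot all stay hidden once their signal, summed over visits, exceeds a constant times
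\[
\log m\,\log\log m
\]
per covariate. Random effects contribute a further term, determined by the information that the responses carry about them. This leads to an iterated conditional screening procedure that recovers the active set with no heredity or marginal signal assumption (Theorem~\ref{thm:sure}). We also show that the order $\log m\log\log m$ cannot be lowered (Theorem~\ref{thm:lower}). To our knowledge, neither result has an earlier counterpart.

Several ingredients are borrowed. Our utility has the form of a variance component score \cite{lin}, and its use of fitted values recalls Tukey's test for non-additivity \cite{tukey}. The prediction bound is a version of the chain rule argument of Montanari \cite{montanari}, combined with Efroimovich's inequality \cite{efro,aras}. The lower bound is a second moment calculation of the kind used for soft covering \cite{wyner}. The result as a whole resembles Shannon's bound on the length of a one-time pad \cite{shannon}: the interaction partners of a covariate act as a key that conceals it, and the key is used up as the visits accumulate.

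\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for an identity matrix and $x_{\cA}$ for the subvector of $x$ indexed by $\cA$. The vector $o_{-j}$ is $o$ without its $j$th entry. Entropy $H$ and mutual information $I$ use natural logarithms. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on the parameters $\rho$ and $\Lambda$ below and may change from line to line.

\section{Models and Methods}

We observe $n$ independent subjects at $m\ge16$ visits each, and we omit the subject index. The covariates $x_j\in\R^p$ at visit $j$ follow the random intercept model
\begin{equation}\label{eq:x}
x_j=\sqrt\rho\,u+\sqrt{1-\rho}\,e_j,\qquad u,e_1,\dots,e_m\ \text{independent }\mathcal N(0,\Sigma),
\end{equation}
where $0<\rho<1$. As in the model-X framework \cite{candes}, $\rho$ and $\Sigma$ are known. A constant $\Lambda\ge1$ bounds the conditioning of $\Sigma$. Each subject has a random effect $b$, independent of the covariates. Given $x=(x_1,\dots,x_m)$ and $b$, the responses $y_j\in[-1,1]$ are independent, with
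\begin{equation}\label{eq:y}
y_j\sim P_j(\,\cdot\mid x_{j\cB},b),\qquad j=1,\dots,m .
\end{equation}
Here $\cB$ is the unknown active set, $|\cB|\le s$, and $P_1,\dots,P_m$ are arbitrary unknown kernels. An unbounded response can be replaced by a bounded transformation of it. The conditions are collected as A.1--A.3 in Appendix~\ref{app:cond}. The random effects enter our results only through
\[
h=I(b;y\mid x),\qquad y=(y_1,\dots,y_m).
\]
This is zero without random effects and at most $\log K$ for $K$ latent classes. It is $O(q\log m)$ for $q$ standard normal random effects with bounded Fisher information per visit, by Lemma~\ref{lem:efro}.

Let $f_j(x_{j\cB},b)=\E(y_j\mid x,b)$, and let $g_j(u,b)=\E(y_j\mid u,b)$ be the subject-specific mean. We measure the signal of covariate $k$ by its mean squared subject-specific slope,
\[
\tau_k=\frac1m\sum_{j=1}^m\E(\partial_kg_j)^2,\qquad \tau(\cA)=\sum_{k\in\cA}\tau_k,
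\]
where $\partial_k=\partial/\partial u_k$. This is a property of the full model. It plays the role of the squared regression coefficient, and it is positive for pure interactions of every order (Proposition~\ref{prop:basic}).

\subsection{Screening along predicted profiles}

The procedure begins with two randomizations for each subject. First, draw $u$ from its conditional law given $x$,
\[
\mathcal N\Big(\frac{\sqrt\rho}{1-\rho+m\rho}\sum_jx_j,\ \frac{1-\rho}{1-\rho+m\rho}\,\Sigma\Big),
\]
and solve \eqref{eq:x} for $e_j$. The true $u$ is independent of $(y,b)$ given $x$, so this does not change the joint law of $(u,x,y,b)$. We may therefore treat $u$ and
\[
z_j=\sqrt{\rho/(1-\rho)}\;\Sigma^{-1}e_j
\]
as observed. For diagonal $\Sigma$, the entry $z_{jk}$ is computed from covariate $k$ alone.

Second, put $\varepsilon=1/(8\Lambda^2)$ and independently draw $o_j\in\{-1,0,1\}$ with
\begin{equation}\label{eq:o}
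\Pr(o_j=0\mid y_j)=1-\varepsilon,\qquad \Pr(o_j=\pm1\mid y_j)=\varepsilon(2\pm y_j)/4 .
\end{equation}
Thus $o$ is a noisy record of the responses at a small random fraction of the visits. These visits are used for prediction and the others for testing.

For a conditioning set $\cC$, let $\bar u=\Sigma_{\cC\cC}^{-1/2}u_\cC$. A \emph{predictor} is a vector $\theta$ of functions $\theta_j(o_{-j},\bar u)\in[-1,1]$. Its risk is
\[
R(\theta)=\sum_{j=1}^m\E(\theta_j-g_j)^2,
\]
and $R^*_\cC$ denotes the smallest risk of any predictor. With $w_j=\theta_j\mathbf 1\{o_j=0\}$, the contribution of a subject to the utility of covariate $k$ is
\begin{equation}\label{eq:Q}
Q_k=\frac1m\Big\{\Big(\sum_jw_jy_jz_{jk}\Big)^2-\sum_j(w_jy_jz_{jk})^2\Big\}.
\end{equation}
The subject's own predicted responses take the place of the time variable in a covariate-by-time interaction.

We split the subjects into $n_0$ for training and $n_1$ for screening, and fix a threshold $\tau$. Starting from $\cC=\emptyset$, we repeat two steps.
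\begin{enumerate}
\item Choose $\theta$ in a finite class $\cF_\cC$ of predictors to minimize the average of $\sum_j(y_j-\theta_j)^2$ over the training subjects.
\item Compute the average $\widehat Q_k$ of \eqref{eq:Q} over the screening subjects, and add to $\cC$ every $k\notin\cC$ with $\widehat Q_k\ge\tau$.
\end{enumerate}
We stop when nothing is added or $|\cC|\ge s$, and call the final set $\widehat\cB$. There are at most $s$ rounds. Once the $z_j$ and the weights are available, Step 2 takes $O(n_1mp)$ operations. The cost of Step 1 does not depend on $p$, although it can be very large in $m$ and $s$.

\medskip\noindent\textbf{An illustrative example:}
Let $\Sigma=\mathbb I$ and $y_j=\prod_{k\in A_j}\sign(x_{jk})$, where $A_1,\dots,A_m$ are distinct sets of a common size $d\ge2$. Any two responses are jointly independent of the whole trajectory of any one covariate. At the population level, the Gaussian likelihood of \cite{bgt} and all utilities built from pairs of visits therefore fail to separate active from inactive covariates. If the sets are disjoint, even the whole vector $y$ is independent of each single covariate. Theorem~\ref{thm:sure} shows that our procedure recovers $\bigcup_jA_j$ as soon as each member of this union lies in at least $C(d,\rho)\log m\log\log m$ of the sets. \hfill$\square$

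\subsection{Sure screening properties}

We first record what $\tau_k$ and $Q_k$ measure. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:basic}
Assume A.1--A.3.
\begin{enumerate}
\item[(i)] We have $\tau_k=0$ if and only if no $f_j$ depends on covariate $k$, up to null sets. If $\Sigma=\mathbb I$ and $f_j=\sum_\alpha c_{j\alpha}(b)H_\alpha$ in orthonormal Hermite polynomials, then $m\tau_k=\sum_{j,\alpha}\alpha_k\rho^{|\alpha|}\E c_{j\alpha}^2$.
\item[(ii)] For every predictor,
\begin{equation}\label{eq:mean}
m\,\E Q_k=\E\Big(\sum_jw_j\partial_kg_j\Big)^2-\E\sum_jw_j^2(\partial_kg_j)^2 .
\end{equation}
If $k\notin\cB$, then $(z_{jk})_{j\le m}$ is independent of $(u,y,o)$ and $\E Q_k=0$.
\end{enumerate}
\end{proposition}

For independent covariates, a Hermite term of degree $d$ that involves covariate $k$ thus contributes at least $\rho^d$ times its variance to $m\tau_k$. The two terms in \eqref{eq:mean} cancel in the disjoint case of the example. The next theorem rules out such cancellation when the signal is large enough. It takes the place of the marginal signal assumption.

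\begin{theorem}\label{thm:pop}
Assume A.1--A.3. There is a constant $C_1=C_1(\rho,\Lambda)\ge1$ with the following property. Let $\cC\subsetneq\cB$ and $\cA=\cB\setminus\cC$, and suppose that
\begin{equation}\label{eq:signal}
m\,\tau(\cA)\ge C_1\log m\cdot\max\{|\cA|\log\log m,\ h\}.
\end{equation}
Then every predictor with $R(\theta)\le R^*_\cC+2$ satisfies
\[
\sum_{k\in\cA}\E Q_k\ge3\,\tau(\cA).
\]
\end{theorem}

For the sample version we need the classes $\cF_\cC$ to have at most $M$ members and to contain a nearly optimal predictor. This is Condition A.4. Proposition~\ref{prop:class} shows that it can always be met.

\begin{theorem}\label{thm:sure}
Assume A.1--A.4. Let $0<\delta<1/2$, and let the threshold $\tau\le1$ satisfy $m\tau\ge C_1\log m\log\log m$. Suppose that
\[
n_1\ge C\tau^{-2}\big[\log p+m^2\{s+\log(1/\delta)\}\big],\qquad
n_0\ge Cm^2\{\log M+s+\log(1/\delta)\}.
\]
With probability at least $1-\delta$, we have $\widehat\cB\subset\cB$, and the set $\cA=\cB\setminus\widehat\cB$ of missed covariates is either empty or satisfies
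\begin{equation}\label{eq:missed}
\tau(\cA)<\max\Big\{\tau|\cA|,\ \frac{C_1h\log m}{m}\Big\}.
\end{equation}
In particular, if $\min_{k\in\cB}\tau_k\ge\tau$ and also $m\tau\ge C_1h\log m$, then $\Pr(\widehat\cB=\cB)\ge1-\delta$.
\end{theorem}

The bound \eqref{eq:missed} needs no lower bound on any signal. For $h=0$ and the smallest permitted threshold, it says that the total signal of the missed covariates is at most $C_1s\log m\log\log m/m$, whatever the regression functions are.

\section{Training sample and sharpness}

\subsection{Choice of the predictor class}

An important special case of \eqref{eq:y} is the logistic mixed model with $y_j\in\{0,1\}$ and
\begin{equation}\label{eq:logit}
\operatorname{logit}\Pr(y_j=1\mid x,b)=F_j(x_{j\cB})+\zeta_j^Tb,\qquad b\sim\mathcal N(0,\mathbb I_q).
\end{equation}
Here each $F_j$ is a polynomial of degree at most $d$, and $\E F_j^2\le B^2$ and $\|\zeta_j\|\le B$ for some $B\ge1$. All coefficients are unknown and may change freely with $j$, so every main effect and every interaction is crossed with dummy-coded time.

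\begin{proposition}\label{prop:class}
\begin{enumerate}
\item[(i)] There are classes, depending only on $(m,s,\rho,\Lambda,|\cC|)$, for which A.4 holds in every model satisfying A.1--A.3, with $\log M\le\exp[C\{m+s\log(ms)\}]$.
\item[(ii)] There are classes, depending also on $(d,q,B)$, for which A.4 holds in every such model of the form \eqref{eq:logit}, with $\log M\le Cm\{(s+1)^d+q\}\log(Bm)$. In these models $h\le\frac q2\log(1+mB^2)$.
\end{enumerate}
\end{proposition}

Inserting part (ii) into Theorem~\ref{thm:sure}, and using $\tau^{-1}\le m$, gives a polynomial sample size.

\begin{corollary}
Assume A.1--A.3 and \eqref{eq:logit}. Let $\tau\le1$ satisfy $\min_{k\in\cB}\tau_k\ge\tau$ and $m\tau\ge C\log m\,\{\log\log m+q\log(Bm)\}$. Then the procedure achieves $\Pr(\widehat\cB=\cB)\ge1-\delta$ with
\[
n\le C\big[\tau^{-2}\log p+m^4\{s+\log(1/\delta)\}+m^3\{(s+1)^d+q\}\log(Bm)\big].
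\]
\end{corollary}

\subsection{Threshold value}

Each logarithm in \eqref{eq:signal} has a meaning. An interaction of order $D$ is damped by a factor $\rho^D$, so orders up to a multiple of $\log m$ can contribute. Functions of order $D$ resolve each coordinate of $u$ to precision about $D^{-1/2}$, which amounts to about $\log D$ units of information. The next theorem shows that one model can exploit both effects.

\begin{theorem}\label{thm:lower}
Fix $0<\rho<1$ and an integer $t\ge1$. There are $c>0$ and $m_0$, depending only on $(\rho,t)$, such that the following holds for all $p\ge m\ge m_0$. There is a model \eqref{eq:x}--\eqref{eq:y} with $\Sigma=\mathbb I$, binary responses, no random effects and $|\cB|\le m$, in which
\[
m\tau_k\ge c\log m\log\log m\quad\text{for all }k\in\cB,
\]
whereas the trajectories $x_{\cdot\cK}$ of any set $\cK$ of at most $t$ covariates satisfy
\[
I(y;x_{\cdot\cK})\le m^{-c\log m}.
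\]
Consequently, consider any test based on $n$ copies of $(y,x_{\cdot\cK})$ that has level at most $p^{-1/2}$ when $x_{\cdot\cK}$ is replaced by an independent copy. Its power is at most $2(nm^{-c\log m}+\log2)/\log p$.
\end{theorem}

The level $p^{-1/2}$ allows a marginal rule to retain about $\sqrt p$ inactive covariates, and the test may depend on the true regression functions. For $h=0$ and $p\to\infty$, Theorems~\ref{thm:sure} and~\ref{thm:lower} therefore locate a transition at
\[
m\asymp\tau^{-1}\log(1/\tau)\log\log(1/\tau)
\]
visits. Above a large multiple of this number, $n/\log p=O(\tau^{-2})$ suffices for exact recovery. At a small multiple of it, there are models in which the first round of screening finds no active covariate, with high probability, whenever $n/\log p$ is bounded by a fixed power of $m$.

\section{Discussion}

We have shown that, for exchangeable Gaussian covariates, sufficiently many visits force some active covariate to have a detectable signal of its own. This holds although the visits need not share any regression structure, and it continues to hold after conditioning on the covariates found so far. The persistence of the covariates is what makes this possible. It allows a subject's responses to be predicted from one another, and an accurate prediction supplies the time profile along which an omitted covariate becomes visible.

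The results have several limits. The covariate law must be known and of the form \eqref{eq:x}, which excludes covariates measured only at baseline and purely autoregressive ones. The threshold is sharp up to constants when $h=O(\log\log m)$. For a fixed number of continuous random effects, a factor $\log m/\log\log m$ separates our two bounds for exact recovery. The lower bound concerns procedures that examine a bounded number of covariates at a time, and it does not apply to exhaustive search. We do not claim that the factor $\tau^{-2}$ or the training sample size is optimal. Finally, the constants are large, so the theory does not cover studies with only a handful of visits, and we have not carried out a numerical study. Since Theorem~\ref{thm:pop} uses only the risk of the predictor, it would be natural to try a flexible mixed model in Step 1.

\appendix
\section{Regularity conditions}\label{app:cond}

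\begin{itemize}
\item[\textit{A.1}] The subjects are independent and identically distributed, and $m\ge16$. The covariates satisfy \eqref{eq:x} with known $\rho\in(0,1)$ and known positive definite $\Sigma$.
\item[\textit{A.2}] The random effect $b$ is independent of $(u,e_1,\dots,e_m)$. Given all these variables, the responses are independent, lie in $[-1,1]$ and satisfy \eqref{eq:y}. An upper bound $s\ge1$ on $|\cB|$ is known.
\item[\textit{A.3}] For a known $\Lambda\ge1$, the eigenvalues of $\Sigma_{\cB\cB}$ lie in $[\Lambda^{-1},\Lambda]$, and $(\Sigma^{-1})_{kk}\le\Lambda$ for all $k$.
\item[\textit{A.4}] For each $\cC\subset\cB$, the nonrandom class $\cF_\cC$ has at most $M$ members, one of which has risk at most $R^*_\cC+1$.
\end{itemize}
Condition A.3 holds if all eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$. By Proposition~\ref{prop:class}(i), Condition A.4 places no restriction on the model.

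\section{Proofs}\label{app:proofs}

For $\cC\subset\cB$ and $\cA=\cB\setminus\cC$, let $\Gamma$ be the conditional covariance of $u_\cA$ given $u_\cC$, and put
\[
v=\Gamma^{-1/2}\{u_\cA-\E(u_\cA\mid u_\cC)\}.
\]
Then $(\bar u,v)$ is a standard normal vector independent of $b$, and $g_j$ is a function of $(\bar u,v,b)$. We write $\nabla$ for the gradient in $v$, so that $\nabla=\Gamma^{1/2}(\partial_k)_{k\in\cA}$. Since $\Gamma^{-1}$ is a principal submatrix of $\Sigma_{\cB\cB}^{-1}$, the eigenvalues of $\Gamma$ lie in $[\Lambda^{-1},\Lambda]$.

Apply the same linear change of coordinates to $x_{j\cB}$, and expand $f_j=\sum_\alpha c_{j\alpha}(b)H_\alpha$ in the new coordinates. Mehler's formula and $|f_j|\le1$ give
\begin{equation}\label{eq:mehler}
g_j=\sum_\alpha\rho^{|\alpha|/2}c_{j\alpha}(b)H_\alpha(\bar u,v),\qquad\sum_\alpha c_{j\alpha}^2\le1 .
\end{equation}
As a Gaussian convolution of a bounded function, $g_j$ has bounded derivatives of every order in $(\bar u,v)$. Its Lipschitz constant in these variables is at most $\sqrt{\rho/(1-\rho)}$.

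\subsection{Proof of Proposition \ref{prop:basic}}

(i) For $k\notin\cB$ the claim is immediate. For $k\in\cB$, take $\cA=\{k\}$. By \eqref{eq:mehler},
\[
\Gamma\,\E(\partial_kg_j)^2=\sum_\alpha\alpha_k\rho^{|\alpha|}\E c_{j\alpha}^2 .
\]
This vanishes exactly when $f_j$ is almost surely a function of $(x_{j\cC},b)$. For $\Sigma=\mathbb I$, summing over $j$ gives the stated formula.

(ii) Differentiating the $\mathcal N(\sqrt\rho\,u,(1-\rho)\Sigma)$ density in $u$ gives $\partial_kg_j=\E(y_jz_{jk}\mid u,b)$. Given $(u,b)$, the triples $(e_j,y_j,o_j)$ are independent, and the event $\{o_j=0\}$ is independent of $(e_j,y_j)$. Hence, given $(u,b,o)$, the variables $y_jz_{jk}$ with $o_j=0$ are independent with means $\partial_kg_j$, and the weights are constants. Since $mQ_k=\sum_{j\ne j'}w_jw_{j'}y_jz_{jk}y_{j'}z_{j'k}$, we obtain \eqref{eq:mean}.

If $k\notin\cB$, then $z_{jk}$ is uncorrelated with $e_{j\cB}$, and so independent of it. The law of $(y,o)$ depends on the $e_j$ only through the $e_{j\cB}$. This proves the last claim. \hfill$\square$

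\subsection{Proof of Theorem \ref{thm:pop}}

Put $a=|\cA|$ and $W=\sum_j\E\|\nabla g_j\|^2$, so that $W\ge m\tau(\cA)/\Lambda>0$. Let $\pi(o)$ be the probability of $o$ given $(\bar u,v,b)$. By \eqref{eq:o}, it is a product of factors $1-\varepsilon$ and $\varepsilon(2\pm g_j)/4$. Its score is
\[
S=\nabla\log\pi(o)=\sum_j\frac{o_j\nabla g_j}{2+o_jg_j}.
\]
Given $(\bar u,v,b)$, the summands are independent and centered. Therefore
\begin{equation}\label{eq:fisher}
\E\|S\|^2=\varepsilon\sum_j\E\frac{\|\nabla g_j\|^2}{4-g_j^2}\le\frac{\varepsilon W}{3}.
\end{equation}
We need three lemmas. The first is Efroimovich's inequality for a Gaussian prior \cite{efro,aras}, the second bounds the optimal risk, and the third bounds the average degree of the $g_j$.

\begin{lemma}\label{lem:efro}
Let $v\sim\mathcal N(0,\mathbb I_a)$, and let $o$ have a smooth positive likelihood given $v$, with score $S$ satisfying $\E(S\mid v)=0$. Then $I(v;o)\le\frac a2\log(1+\E\|S\|^2/a)$.
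\end{lemma}

\noindent\textbf{Proof:} By Stam's inequality \cite{dembo}, a density $\psi$ on $\R^a$ with $J=\int\psi\|\nabla\log\psi\|^2$ has entropy at least $\frac a2\log(2\pi ea/J)$. The posterior density of $v$ has score $S-v$, so its expected value of $J$ is $a+\E\|S\|^2$. Apply Jensen's inequality and subtract the result from the prior entropy $\frac a2\log(2\pi e)$. \hfill$\square$

\begin{lemma}\label{lem:pred}
We have $R^*_\cC\le8\varepsilon^{-1}\{h+\frac a2\log(1+W/a)\}$.
\end{lemma}

\noindent\textbf{Proof:} Let $U=(v,b)$. The $o_j$ are independent given $(U,\bar u)$. For a set $J$ of visits not containing $j$, this gives
\[
I(U;o_j\mid o_J,\bar u)=H(o_j\mid o_J,\bar u)-H(o_j\mid U,\bar u),
\]
which decreases as $J$ grows. Let $\theta_j^*=\E(g_j\mid o_{-j},\bar u)$. The chain rule and Pinsker's inequality yield
\begin{align*}
I(U;o\mid\bar u)&\ge\sum_jI(U;o_j\mid o_{-j},\bar u)\\
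&=\varepsilon\sum_j\E\,\mathrm{KL}\Big\{\mathrm{Ber}\Big(\frac{2+g_j}4\Big)\,\Big\|\,\mathrm{Ber}\Big(\frac{2+\theta_j^*}4\Big)\Big\}
\ge\frac\varepsilon8R(\theta^*).
\end{align*}
On the other hand, $I(U;o\mid\bar u)=I(b;o\mid\bar u)+I(v;o\mid b,\bar u)$. The pair $(o,\bar u)$ is independent of $b$ given $(x,y)$, so the first term is at most $I(b;x,y)=h$. For the second term, apply Lemma~\ref{lem:efro} given $(b,\bar u)$, and then Jensen's inequality and \eqref{eq:fisher}. \hfill$\square$

\medskip
Let $N=v^T\nabla-\Delta$ be the number operator in $v$. It multiplies $H_\alpha$ by its degree in $v$. For smooth functions with bounded derivatives it satisfies $\E_v(F\,NG)=\E_v(\nabla F^T\nabla G)$.

\begin{lemma}\label{lem:deg}
With $\kappa=\frac12\log(1/\rho)$, we have $\sum_j\E(Ng_j)^2\le\kappa^{-1}W\log\{m/(\kappa W)\}$.
\end{lemma}

\noindent\textbf{Proof:} Let $\gamma_i$ be the sum of $\rho^{|\alpha|}\E c_{j\alpha}^2$ over all $j$ and all $\alpha$ of degree $i$ in $v$. By \eqref{eq:mehler},
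\[
W=\sum_ii\gamma_i,\qquad\sum_j\E(Ng_j)^2=\sum_ii^2\gamma_i,\qquad\sum_ie^{2\kappa i}\gamma_i\le m .
\]
Apply Jensen's inequality with the probability weights $i\gamma_i/W$, and use $i\le e^{\kappa i}/\kappa$. This gives
\[
\exp\Big(\frac\kappa W\sum_ii^2\gamma_i\Big)\le\frac1W\sum_iie^{\kappa i}\gamma_i\le\frac m{\kappa W},
\]
and the claim follows on taking logarithms. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{thm:pop}:}

We first show that the predictor is correlated with $(Ng_j)_j$. Put $K=C_1/\Lambda$, where $C_1$ is chosen so that $K\ge3$. By \eqref{eq:signal},
\[
W/a\ge K\log m\log\log m,\qquad W\ge Kh\log m .
\]
The function $\xi\mapsto\log(1+\xi)/\xi$ is decreasing. Since $\log\log m\ge1$, we also have $\log(1+K\log m\log\log m)\le4\log K\log\log m$. Lemma~\ref{lem:pred} therefore gives
\[
\frac{R(\theta)}W\le C\Big\{\frac hW+\frac{\log(1+W/a)}{W/a}\Big\}\le\frac{C\log K}{K\log m}.
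\]
As $W\ge1$, Lemma~\ref{lem:deg} gives $\sum_j\E(Ng_j)^2\le CW\log m$. For $K$ large enough it follows that $R(\theta)\sum_j\E(Ng_j)^2\le W^2/4$. Now $\sum_j\E(g_jNg_j)=W$, so by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:corr}
\sum_j\E(\theta_jNg_j)\ge W-\Big\{R(\theta)\sum_j\E(Ng_j)^2\Big\}^{1/2}\ge\frac W2 .
\end{equation}

Next we use the fact that the weights depend on $v$ only through $o$. For fixed $(\bar u,b)$ and a fixed value of $o$, the $w_j$ are constants. Integration by parts gives
\[
\E_v\Big\{\pi(o)\sum_jw_jNg_j\Big\}=\E_v\Big\{\nabla\pi(o)^T\sum_jw_j\nabla g_j\Big\}.
\]
Sum over $o$ and average over $(\bar u,b)$. The event $\{o_j=0\}$ is independent of $(o_{-j},u,b)$, so we obtain
\[
(1-\varepsilon)\sum_j\E(\theta_jNg_j)=\E\Big(S^T\sum_jw_j\nabla g_j\Big).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:fisher} and \eqref{eq:corr},
\[
\E\Big\|\sum_jw_j\nabla g_j\Big\|^2\ge\frac{(1-\varepsilon)^2W^2/4}{\varepsilon W/3}=\frac{3(1-\varepsilon)^2}{4\varepsilon}\,W .
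\]
We return to the original coordinates, using $\Gamma\preceq\Lambda\mathbb I$, $W\ge m\tau(\cA)/\Lambda$ and $\varepsilon=1/(8\Lambda^2)\le1/8$. The result is
\[
\sum_{k\in\cA}\E\Big(\sum_jw_j\partial_kg_j\Big)^2\ge\frac{3(1-\varepsilon)^2}{4\varepsilon\Lambda^2}\,m\tau(\cA)\ge4m\tau(\cA).
\]
Since $|w_j|\le1$, the second term in \eqref{eq:mean} is at most $m\tau_k$. Summing \eqref{eq:mean} over $k\in\cA$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sure}}

We control all subsets $\cC\subset\cB$ at once, so that the same subjects can be used in every round. There are at most $2^s$ such subsets.

Since $\E(y_j\mid u,b,o_{-j})=g_j$, the expected training loss equals $R(\theta)$ plus a term that does not depend on $\theta$. The loss lies in $[0,4m]$. By Hoeffding's inequality, all training averages are within $1/2$ of their means, except with probability $2^{s+1}M\exp\{-n_0/(32m^2)\}\le\delta/3$. On this event, A.4 shows that each fitted predictor has risk at most $R_\cC^*+2$. From now on we condition on the training subjects.

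Let $k\notin\cB$ and $L=\Lambda\rho/(1-\rho)$. By Proposition~\ref{prop:basic}(ii), given all $(u,y,o)$ of the screening subjects, the $z_{jk}$ are independent centered normal variables with variance at most $L$. Thus $\widehat Q_k$ is a quadratic form in standard normal variables. Its matrix $G$ has zero diagonal, Frobenius norm at most $L/\sqrt{n_1}$ and operator norm at most $L/n_1$. Such a form exceeds $2\|G\|_F\sqrt\xi+2\|G\|_{\rm op}\xi$ with probability at most $e^{-\xi}$ \cite[Example 2.12]{blm}. Take $\xi=\log(3\cdot2^sp/\delta)$. By the assumption on $n_1$ and $\tau\le1$, we have $\widehat Q_k<\tau$ for all $k\notin\cB$ and $\cC\subset\cB$, except with probability $\delta/3$.

For $k\in\cB$ we have $|Q_k|\le\sum_jz_{jk}^2$, so $Q_k$ has sub-exponential norm at most $Cm$. Bernstein's inequality gives
\[
\Pr(\widehat Q_k<\E Q_k-\tau)\le\exp(-cn_1\tau^2/m^2).
\]
Hence $\widehat Q_k\ge\E Q_k-\tau$ for all $k\in\cB$ and $\cC\subset\cB$, except with probability $\delta/3$.

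Suppose that all three events hold. By induction on the rounds, no inactive covariate is ever added, so $\widehat\cB\subset\cB$. Let $\cA=\cB\setminus\widehat\cB$ be nonempty. Then $|\widehat\cB|<s$, so the procedure stopped because a round with $\cC=\widehat\cB$ added nothing. If \eqref{eq:missed} failed, then \eqref{eq:signal} would hold. Theorem~\ref{thm:pop} would give $k\in\cA$ with $\E Q_k\ge3\tau(\cA)/|\cA|\ge3\tau$. But then $\widehat Q_k\ge2\tau$, and $k$ would have been added. This proves \eqref{eq:missed}. Under the additional assumptions in the last sentence of the theorem, no nonempty $\cA\subset\cB$ satisfies \eqref{eq:missed}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:class}}

Both parts use a stability bound. Let $g'_j(\bar u,v,b)\in[-1,1]$ satisfy
\begin{equation}\label{eq:close}
\eta:=\sum_j\E|g_j-g'_j|\le\frac1{20m}.
\end{equation}
Define $o'$ and the risk $R'$ from $g'$ in the same way as $o$ and $R$ arise from $g$. We can couple $o$ and $o'$ so that $\Pr(o\ne o')\le\varepsilon\eta/4$. Every predictor then satisfies $|R(\theta)-R'(\theta)|\le4\eta+m\varepsilon\eta\le1/4$. Hence a minimizer of $R'$ has risk $R$ at most $R_\cC^*+1/2$.

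(i) Round each coordinate of $\bar u$ to a grid with spacing $c/(m^2s)$ on the interval $\pm C\sqrt{\log(ms)}$, and call the result $[\bar u]$. The grid has at most $(Cms)^3$ points per coordinate. By the Lipschitz bound on $g_j$ and the Gaussian tail bound, $g'_j=g_j([\bar u],v,b)$ satisfies \eqref{eq:close} for suitable $c$ and $C$. Since $(v,b)$ is independent of $\bar u$, the minimizer of $R'$ is a function of $(o,[\bar u])$. It is therefore a table with at most $m3^m(Cms)^{3s}$ entries. Rounding these to multiples of $1/(8m)$ changes the risk by at most $1/2$. We take $\cF_\cC$ to be the set of all predictors given by such rounded tables.

(ii) In the whitened coordinates, $F_j$ is a polynomial of degree at most $d$ in at most $s$ standard normal variables. Its Hermite coefficients and $\zeta_j$ together form a vector of norm at most $2B$ and dimension at most $(s+1)^d+q$. Replace this vector by a nearest point in a $1/(20m^2)$-net of the ball of radius $2B$. This changes the linear predictor by at most $1/(20m^2)$ in $L^2$. The logistic function is $1$-Lipschitz, so the resulting model satisfies \eqref{eq:close}. Let $\cF_\cC$ consist of the optimal predictors of all these models, for all possible values of $|\cB|$. The volumetric bound on nets gives the stated value of $M$.

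Finally, given $x$, the score of $y$ with respect to $b$ has expected squared norm at most $mB^2/4$. Lemma~\ref{lem:efro} gives the bound on $h$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof constants depend on $(\rho,t)$, and $m$ is large. With $Z$ standard normal, let
\[
\varphi(\xi)=\E\sign(\sqrt\rho\,\xi+\sqrt{1-\rho}\,Z),\qquad r=\E\varphi(Z)^2\in(0,1).
\]
The function $\varphi$ is odd and Lipschitz, and $\E\varphi'(Z)^2\ge r$ by the Gaussian Poincar\'e inequality. Let $\ell$ be the largest even integer not exceeding $\sqrt m$. Let $D$ be the smallest integer $D\ge2$ such that
\begin{equation}\label{eq:D}
V:=e\,m\,r^D\le\tfrac18\ell D\log D .
\end{equation}
Then $D\asymp\log m$, and minimality gives $mr^D\ge c\ell D\log D$.

The active set consists of $D+t$ blocks of $\ell+1$ covariates each, so $|\cB|=O(\sqrt m\log m)$. We denote block $l$ by a superscript. Draw independent uniform unit vectors $\omega_{jl}\in\R^{\ell+1}$, common to all subjects, and set
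\[
y_j=\prod_{l=1}^{D+t}\sign\big(\omega_{jl}^Tx_j^{(l)}\big),\qquad\text{so that}\qquad g_j=\prod_{l=1}^{D+t}\varphi\big(\omega_{jl}^Tu^{(l)}\big).
\]
We show that some realization of the $\omega_{jl}$ has both required properties.

\medskip\noindent\textit{The signals.} For $k$ in block $l$, we have $m\tau_k\ge r^{D+t}\sum_j\omega_{jlk}^2$. The summands have mean $1/(\ell+1)$ and second moment at most $3/(\ell+1)^2$. By Chebyshev's inequality, the sum is below half its mean with probability at most $12/m$. With probability tending to one, therefore, every $k\in\cB$ satisfies
\begin{equation}\label{eq:lowsignal}
m\tau_k\ge\frac{mr^{D+t}}{2(\ell+1)}\ge cD\log D\ge c\log m\log\log m .
\end{equation}

\noindent\textit{Reduction to a second moment.} The active members of $\cK$ lie in some $t$ blocks, and the inactive members carry no information. Let $y'_j$ and $g'_j$ be the corresponding products over the other $D$ blocks. The vector $y'$ is independent of the $t$ blocks, and given them it is in bijection with $y$. Hence
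\[
I(y;x_{\cdot\cK})\le H(y)-H(y')\le m\log2-H(y')=:\iota .
\]
The quantity $\iota$ is the Kullback--Leibler divergence of the law of $y'$ from the uniform law.

Condition on the norms $\|u^{(l)}\|$ of the $D$ blocks, and let $u,\tilde u$ be conditionally independent copies. The chi-square divergence of the conditional law of $y'$ from the uniform law is $\E\prod_j\{1+g'_j(u)g'_j(\tilde u)\}-1$. Its average over the $\omega_{jl}$ equals
\begin{equation}\label{eq:chi}
\E\Big\{1+\prod_lk_l(\cos\vartheta_l)\Big\}^m-1=\sum_{\nu=1}^m\binom m\nu\prod_l\E\,k_l(\cos\vartheta_l)^\nu .
\end{equation}
Here the $\vartheta_l$ are the independent angles between $u^{(l)}$ and $\tilde u^{(l)}$, and
\[
k_l(\cos\vartheta_l)=\E_\omega\,\varphi(\omega^Tu^{(l)})\varphi(\omega^T\tilde u^{(l)}).
\]

The kernel $k_l$ is continuous, odd and positive definite on the sphere in $\R^{\ell+1}$, and hence on the sphere in $\R^4$. By Schoenberg's theorem \cite{schoenberg}, it is a combination of the functions $\sin(i\vartheta)/(i\sin\vartheta)$, $i\ge1$, with nonnegative coefficients summing to $k_l(1)$. Only even $i$ occur, because $k_l$ is odd. For even $i$ we have $|\sin(i\vartheta)|\le(i/2)|\sin2\vartheta|$, and so
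\[
|k_l(\cos\vartheta)|\le k_l(1)\,|\cos\vartheta| .
\]

As a function of $u^{(l)}$, the value $k_l(1)=\E_\omega\varphi(\|u^{(l)}\|\omega_1)^2$ has mean $r$ and Lipschitz constant at most $C/\sqrt\ell$. Let $\Omega$ be the event that $k_l(1)\le r(1+1/D)$ for all $D$ blocks. It depends only on the norms, and Gaussian concentration gives $\Pr(\Omega^c)\le D\exp(-c\ell/D^2)$. On $\Omega$ we have $m\prod_lk_l(1)\le V$. The odd terms in \eqref{eq:chi} vanish by symmetry. The Kullback--Leibler divergence is convex, is at most the chi-square divergence, and here is at most $m$. Consequently
\begin{equation}\label{eq:iota}
\E_\omega\iota\le mD\exp(-c\ell/D^2)+\sum_{\nu\ge2\text{ even}}\frac{V^\nu}{\nu!}\mu_\nu^D,\qquad\mu_\nu=\E\cos^\nu\vartheta_l .
\end{equation}

\noindent\textit{Bounding the series.} Since $\cos^2\vartheta_l$ has the Beta$(1/2,\ell/2)$ law and $\ell$ is even,
\[
\mu_\nu=\prod_{i=0}^{\nu/2-1}\frac{2i+1}{2i+1+\ell}=\prod_{i=0}^{\ell/2-1}\frac{2i+1}{2i+1+\nu}.
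\]
If $\nu>\ell\sqrt D$, the second product gives $\mu_\nu\le D^{-\ell/4}$. By \eqref{eq:D}, these terms sum to at most $e^VD^{-\ell D/4}\le D^{-\ell D/8}$.

If $2\le\nu\le\ell\sqrt D$, put $\beta=\nu/(\nu+\ell)$, so that $\beta\le\sqrt D/(1+\sqrt D)$. The first product gives $\mu_\nu\le\beta^{\nu/2}$. Also $eV\beta/\nu\le eV/\ell\le D^2$, and $D^2\beta^{D/4-1}\le1$ for large $D$. Therefore
\[
\frac{V^\nu}{\nu!}\mu_\nu^D\le\Big(\frac{eV}\nu\beta^{D/2}\Big)^\nu\le\beta^{\nu D/4}\le\Big(\frac2\ell\Big)^{D/2}.
\]
The last step uses that $\nu\log(1+\ell/\nu)$ increases with $\nu$. There are at most $\ell\sqrt D$ such terms.

Since $\ell\asymp\sqrt m$ and $D\asymp\log m$, the right-hand side of \eqref{eq:iota} is at most $\exp(-c\log^2m)$. There are at most $(D+t)^t$ choices of the $t$ blocks. By Markov's inequality, with probability at least $1/2$ all of them satisfy $\iota\le2(D+t)^t\exp(-c\log^2m)$. Fix a realization of the $\omega_{jl}$ for which this and \eqref{eq:lowsignal} both hold. After decreasing $c$, it has the two stated properties.

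\medskip\noindent\textit{The power bound.} The divergence between the law of the data and its law with $x_{\cdot\cK}$ replaced by an independent copy is $nI(y;x_{\cdot\cK})$. By the data processing inequality, a test with level $\pi_0$ and power $\pi_1$ satisfies $\pi_1\log(1/\pi_0)\le nI(y;x_{\cdot\cK})+\log2$. Taking $\pi_0\le p^{-1/2}$ gives the last claim. \hfill$\square$

\end{document}
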